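# Rectifiers for Mel-Spectrogram Coefficients: How Many Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mel-spectrogram coefficient can be approximated by filtering the waveform, squaring the output and averaging over time. We determine the cost of replacing the square by the (leaky) rectifier of a standard convolutional layer. Fix a nonnegative, compactly supported $C^1$ window and a sufficiently small error, required on all signals of bounded power. Consider a single rectifier layer whose channels are average-pooled and added. For a mel filter of width $n$ frequency bins, the least number of channels has order $\log\log n$ as $n\to\infty$. The lower bound allows arbitrary filters of finite length, arbitrary biases and arbitrary nonnegative pooling windows. The upper bound uses noise-like filters. If all channels use multiples of one filter, at least order $\log n$ of them are needed. We also show that every layer with $o(\log\log n)$ normalized, average-pooled channels maps some loud in-band signal to nearly the same features as silence.

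## 1 Introduction

Convolutional networks for audio usually receive mel-spectrograms as input. Whether their first layer could compute this input from the waveform is a question about the expressivity of that layer. Andén and Mallat [1] related mel coefficients to time-averaged wavelet energies. Dörfler, Grill, Bammer and Flexer [3] made the relation precise, with an error estimate for one filter per band followed by a squared modulus and time-averaging.

The square is essential to their argument, which compares two quadratic forms. The hidden layers of the network in [3], however, use leaky rectifiers. Rectifiers are also applied directly to filtered waveforms, see the comparison in [11]. Thickstun, Harchaoui and Kakade [10] pointed out that a shallow rectifier network does not represent spectrogram coefficients exactly.

Here we determine how far the result of [3] extends to rectifiers. We consider one average-pooled layer, a fixed window, signals of bounded power and a mel filter whose width $n$ tends to infinity. Our findings are the following.

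- If the pooled channels are added, the number needed for a fixed small error $\varepsilon$ lies between constant multiples of $\varepsilon^{-1/5}\log\log n$ and $\varepsilon^{-5/2}\log\log n$.
- If, in addition, all channels share one filter up to scalar factors, at least order $\log n$ are needed. Keeping one filter per band is therefore exponentially more expensive than choosing the filters freely.
- With $o(\log\log n)$ normalized channels, no read-out with bounded Lipschitz constant recovers the coefficient to a small fixed error.

The closest positive result known to us is due to Cherapanamjeri and Nelson [2]. They show that $O(\varepsilon^{-2}\log^5(n/\varepsilon))$ randomized Hadamard transforms reproduce Gaussian averages of a Lipschitz function uniformly on the unit ball. Applied to a piecewise linear approximation of the square, this gives a polylogarithmic channel count for the Walsh analogue of our problem. Haider, Lostanlen, Ehler and Balazs [5] study energy preservation by Gaussian random filter banks and find evidence for a logarithmic scaling law. Neither work gives a lower bound for freely chosen filters and biases.

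Our lower bound borrows the idea of finding additive structure in a dense set of frequencies. This idea underlies the Bourgain–Rodríguez-Piazza obstruction to the equivalence of $L^1$ and $L^2$ norms [4, Appendix]. Biases allow a layer to repair such an obstruction at any one amplitude level, so we must also limit how many levels each channel can serve. The upper bound uses random convolution, cf. [7], and the entropy method of Rudelson and Vershynin [8].

Sections 2 and 3 fix the setting. Section 4 states the results and constructs the filters, and Section 5 discusses their scope. The remaining proofs are in the appendices.

## 2 Time-frequency setting

We write $\mathcal Ff(\xi)=\int f(t)e^{-2\pi i\xi t}dt$, $T_xf(t)=f(t-x)$, $e_k(t)=e^{2\pi ikt}$ and $y_+=\max(y,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The unit of time is one frame. Signals are real and locally square integrable, and their *power* is
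$$\|f\|_*^2=\sup_x\int_x^{x+1}f(t)^2\,dt .$$
A *window* is a nonzero $g\in C^1(\mathbb R)$ with $0\le g\le1$ and support in $[-\frac12,\frac12]$. We put
$$\kappa=\tfrac14\Big(\int g\Big)^2\in(0,\tfrac14].$$

A *mel filter of width $n$* is a function $\Lambda:\mathbb Z\to[0,1]$ that vanishes outside a set $K$ of $4n$ consecutive positive integers and is at least $\frac12$ on a set $I$ of $n$ consecutive integers. As in [3], the mel coefficient at time zero is
$$\operatorname{MS}(f)=\sum_k|\mathcal F(fg)(k)|^2\Lambda(k).$$
Coefficients at other times are obtained by translating $f$. Since $fg$ is real and $K$ is positive, Parseval's identity gives $\operatorname{MS}(f)\le\frac12\|f\|_*^2$.

## 3 The structure of the layer

### 3.1 A rectifier layer with waveform input

Fix $\eta\in[-1,1)$ and let $\sigma(y)=\max(y,\eta y)$. This includes the rectifier, the leaky rectifier and the absolute value. A *channel* is a map
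$$\Phi_j(f)=\int\sigma\big((f*h_j)(t)+b_j\big)\,d\mu_j(t).$$
Here $h_j\in L^2(\mathbb R)$ is real and compactly supported, $b_j\in\mathbb R$, and $\mu_j$ is a finite nonnegative measure. Discrete measures describe strided convolutions. There is no bound on the length or the gain of the filters.

A *summed layer* with $r$ channels is
$$\Phi(f)=b_0+\sum_{j=1}^r\Phi_j(f),\qquad b_0\in\mathbb R .$$
It has *error at most $\varepsilon$* if
$$|\Phi(f)-\operatorname{MS}(f)|\le\varepsilon\quad\text{whenever }\|f\|_*\le1. \tag{1}$$
Let $R(g,\Lambda,\varepsilon)$ be the least $r$ for which this is possible. Some bound on the signals is necessary, because $\Phi$ grows at most linearly with their amplitude.

**Remark 3.1.** The estimates in [3] use $\|f\|_2$. Condition (1) implies the same bound for $\|f\|_2\le1$. Conversely, suppose that $\Phi$ and $\operatorname{MS}$ depend only on an interval of $D$ frames and differ by at most $\varepsilon$ for $\|f\|_2\le1$. Then the layer $f\mapsto D\Phi(f/\sqrt D)$ satisfies (1) with $D\varepsilon$ in place of $\varepsilon$.

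### 3.2 Questions

(i) How does $R(g,\Lambda,\varepsilon)$ grow with the width of the band?

(ii) Is one filter per band, combined with several biases, an efficient choice?

(iii) Can later processing compensate for too few channels?

## 4 The mel-spectrogram and the number of channels

The main result answers question (i).

**Theorem 4.1.** *Let $g$ be a window and $0<\varepsilon\le\kappa/4$. There is $n_0(g,\varepsilon)$ such that every mel filter $\Lambda$ of width $n\ge n_0$ satisfies*
$$c\,\kappa\,\varepsilon^{-1/5}\log\log n\ \le\ R(g,\Lambda,\varepsilon)\ \le\ C(1+\|g'\|_\infty)\,\varepsilon^{-5/2}\log\log n .$$
*The upper bound is attained with filters one frame long and rectangular pooling windows.*

The upper bound is proved in Section 4.1 and the lower bound in Appendix A. Both count amplitude levels. A rectifier imitates the square only on a bounded number of dyadic levels. Suitable filters keep most of the output energy of every signal of power at most one below a height of order $\log^2n$, which leaves order $\log\log n$ levels to cover. Conversely, a small family of filters always has nearly constant responses on an additive cube of frequencies whose dimension has order $\log\log n$. Signals supported on this cube reach that many levels.

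The proof of the lower bound also answers the other two questions.

**Theorem 4.2.** *Let $\Lambda$ have width $n\ge n_0(g)$. If a summed layer has error at most $\kappa/4$ and all its filters are scalar multiples of one filter, then it has at least $c\kappa^3\log n$ channels.*

Call a channel *normalized* if $|\Phi_j(f)-\Phi_j(0)|\le1$ for $\|f\|_*\le1$. Every channel can be normalized by rescaling $\mu_j$. With a sufficiently small absolute constant $c_0>0$, put
$$\omega(n,r)=\min\Big\{\frac1{\log\log n},\ (\log n)^{-c_0/r^2}\Big\}.$$

**Theorem 4.3.** *Let $\Lambda$ have sufficiently large width $n$, and let $\Phi_1,\dots,\Phi_r$ be normalized channels with $1\le r\le(\log\log n)^2$. There is a $1$-periodic signal $f$ with $\|f\|_*=1$ such that*
$$\int_0^1\operatorname{MS}(T_xf)\,dx\ge\kappa,\qquad \int_0^1\sum_{j=1}^r|\Phi_j(T_xf)-\Phi_j(0)|\,dx\le Cr\,\omega(n,r).$$

**Corollary 4.4.** *In the setting of Theorem 4.3, let $G:\mathbb R^r\to\mathbb R$ be $L$-Lipschitz for the $\ell^1$ norm. If $G(\Phi_1,\dots,\Phi_r)$ satisfies (1) with $\varepsilon=\kappa/4$, then $L\ge c\kappa/(r\,\omega(n,r))$.*

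Indeed, comparison with the zero signal gives
$$\operatorname{MS}(T_xf)\le\kappa/2+L\sum_j|\Phi_j(T_xf)-\Phi_j(0)|,$$
and we integrate over $x$. In particular, order $\log\log n$ normalized channels remain necessary if they are combined with bounded coefficients of either sign.

**Example 4.5.** The Hann window $g(t)=\cos^2(\pi t)$, $|t|\le\frac12$, has $\kappa=1/16$. The triangle $\Lambda(k)=(1-|k-\nu|/n)_+$ with integer centre $\nu\ge n$ has width $n$. For this pair, Theorem 4.1 applies to every $\varepsilon\le1/64$.

### 4.1 Construction of the filters

The following lemma is proved in Appendix B. It provides $s$ all-pass filters such that, for any input, the high peaks of all $s$ outputs together carry at most two units of energy.

**Lemma 4.6.** *Let $K$ consist of $N\ge16$ consecutive integers, let $s\ge1$, and put $H=Cs^2\log^2N$ with $C$ sufficiently large. There are signs $\zeta_{jk}$, $1\le j\le s$, $k\in K$, such that the polynomials $Z_j^a=\sum_{k\in K}\zeta_{jk}a_ke_k$ satisfy*
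$$\sum_{j=1}^s\int_0^1|Z_j^a|^2\,\mathbf 1_{\{|Z_j^a|>H\}}\,dt\le2\qquad\text{for all }a\in\mathbb C^K\text{ with }\|a\|_2\le1 .$$

Take $N=4n$, $s=\lceil16/\varepsilon\rceil$ and $Q=\lceil40\|g'\|_\infty/\varepsilon\rceil$. For $1\le j\le s$ and $0\le q<Q$ define
$$h_{jq}(t)=\sqrt2\,g(-t)\sum_{k\in K}\zeta_{jk}\sqrt{\Lambda(k)}\,\cos\big(2\pi k(t+q/Q)\big).$$
Let $\|f\|_*\le1$ and put $a_k(t)=\sqrt{\Lambda(k)}\,\mathcal F(f\,T_tg)(k)$. Then
$$(f*h_{jq})(t)=\sqrt2\operatorname{Re}Z_j^{a(t)}(t+q/Q).$$
We have $\|a(0)\|_2^2=\operatorname{MS}(f)$, and Parseval's identity gives $\|a'(t)\|_2\le\|g'\|_\infty$.

Define functions $y_j,z_j$ on $[0,1)$ by
$$y_j(t+q/Q)=(f*h_{jq})(t)\quad(0\le t<1/Q),\qquad z_j=\sqrt2\operatorname{Re}Z_j^{a(0)}.$$
Since $K$ is positive, $\|z_j\|_2^2=\operatorname{MS}(f)\le1$. Moreover $|y_j(x)-z_j(x)|\le\sqrt2\int_0^{1/Q}|Z_j^{a'(t)}(x)|\,dt$. Minkowski's inequality therefore gives
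$$\|y_j-z_j\|_2\le\sqrt2\,\|g'\|_\infty/Q\le\varepsilon/28. \tag{2}$$

Next take the nodes $t_0=0$ and $t_l=\sqrt\varepsilon(1+\sqrt\varepsilon)^{l-1}$, $l\ge1$, up to the first node $t_M\ge\sqrt2H$. Then $M\le C\varepsilon^{-1/2}\log(H/\varepsilon)$. Let $\phi$ be the even piecewise linear interpolant of $y^2$ at these nodes, continued beyond $t_M$ with its last slope. It satisfies
$$|\phi(y)-y^2|\le\tfrac\varepsilon4(1+y^2)+y^2\mathbf 1_{\{|y|>\sqrt2H\}},\qquad |\phi'(y)|\le1+3|y|. \tag{3}$$
Set
$$\Phi(f)=\frac1s\sum_{j,q}\int_0^{1/Q}\phi\big((f*h_{jq})(t)\big)\,dt=\frac1s\sum_j\int_0^1\phi(y_j).$$
By (2), (3) and the Cauchy–Schwarz inequality,
$$\int_0^1|\phi(y_j)-\phi(z_j)|\le\|y_j-z_j\|_2\big(1+3\|z_j\|_2+3\|y_j-z_j\|_2\big)\le\frac\varepsilon4 .$$
By (3) and Lemma 4.6,
$$\Big|\frac1s\sum_j\int_0^1\phi(z_j)-\operatorname{MS}(f)\Big|\le\frac\varepsilon2+\frac4s\le\frac{3\varepsilon}4 .$$
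Hence (1) holds.

By convexity, $\phi$ is a positive combination of the functions $(|y|-t_l)_+$, $0\le l<M$. Each of them takes two channels, because
$$(1-\eta)(|y|-t_l)_+=\sigma(y-t_l)+\sigma(-y-t_l)+2\eta t_l .$$
Thus $\Phi$ is a summed layer with
$$2sQM\le C(1+\|g'\|_\infty)\,\varepsilon^{-5/2}\big(\log\log n+\log(1/\varepsilon)\big)$$
channels. This proves the upper bound in Theorem 4.1. ∎

**Remark 4.7.** With the square as nonlinearity, (2) with $s=1$ shows that $Q$ channels suffice for every $n$. If an activation $\sigma$ is $C^2$ near a point $b$ with $\sigma''(b)>0$, then $2Q$ channels suffice. Indeed, as $\delta\to0$,
$$\frac{\sigma(b+\delta y)+\sigma(b-\delta y)-2\sigma(b)}{\delta^2\sigma''(b)}\to y^2$$
uniformly on bounded sets, and the filter outputs are bounded for fixed $n$. The growth in Theorem 4.1 is therefore absent for activations such as softplus.

## 5 Discussion and perspectives

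The three questions of Section 3.2 have the following answers. The number of channels in a summed rectifier layer must grow with the bandwidth, at the exact order $\log\log n$. This order cannot be reached with one filter per band. Finally, a shortage of normalized channels forces any accurate read-out to have a large Lipschitz constant.

These are asymptotic worst-case statements. The lower bounds give no numerical restriction at the band widths used in the experiments of [3], and we make no claim about what training finds.

Three matters remain open. The exponent of $1/\varepsilon$ is only located between $1/5$ and $5/2$. Corollary 4.4 does not exclude read-outs that rely on arbitrarily large cancellations. Networks with several nonlinear layers before pooling are not covered.

## Appendix A. Proofs of the lower bounds

### A.1 Reduction to periodic signals

Let $\mathcal P$ be the real vector space of signals $f=\sqrt2\operatorname{Re}\sum_{k\in I}a_ke_k$. On it we write $\|f\|=\|f\|_*=\|a\|_2$. It contains the tones $\chi_k=\sqrt2\operatorname{Re}e_k$.

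The quadratic form $\overline{\operatorname{MS}}(f)=\int_0^1\operatorname{MS}(T_xf)\,dx$ equals $\sum_{k,k'}|\hat f(k)|^2|\mathcal Fg(k'-k)|^2\Lambda(k')$, where $\hat f(k)$ are the Fourier coefficients of $f$. Keeping only the terms $k=k'\in I$ gives the first inequality in
$$\kappa\|f\|^2\le\overline{\operatorname{MS}}(f)\le\tfrac12\|f\|^2,\qquad f\in\mathcal P. \tag{4}$$

We have
$$\sigma(y+b)-\sigma(b)=\begin{cases}\eta y+(1-\eta)(y-|b|)_+,&b\le0,\\ y+(1-\eta)(-y-|b|)_+,&b>0.\end{cases}$$
Accordingly $\Phi_j(f)-\Phi_j(0)=\ell_j(f)+N_j(f)$, with $\ell_j$ linear and $N_j\ge0$. For $f\in\mathcal P$ put
$$\Psi_j(f)=\frac12\int_0^1\big(N_j(T_xf)+N_j(-T_xf)\big)\,dx .$$
By periodicity this equals $\frac{1-\eta}2\mu_j(\mathbb R)\int_0^1(|f*h_j|-|b_j|)_+\,dt$. After absorbing the prefactor into the filter and the bias, we may write
$$\Psi_j(f)=\int_0^1(|f*h_j|-\beta_j)_+\,dt,\qquad\beta_j\ge0. \tag{5}$$
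These functionals are convex and nonnegative. For a summed layer satisfying (1), the linear parts cancel, and
$$\Big|\sum_j\Psi_j(f)-\overline{\operatorname{MS}}(f)\Big|\le2\varepsilon\qquad(f\in\mathcal P,\ \|f\|\le1). \tag{6}$$

### A.2 Testing one channel

Let $\Psi$ have the form (5), with filter $h$ and threshold $\beta$. Put $m(k)=\mathcal Fh(k)$ and
$$\tilde m(k)=\min\{|m(k)|,\beta\},\qquad w(k)=\min\{|m(k)|,\ |m(k)|^2/\beta\},$$
where $w(k)=|m(k)|$ if $\beta=0$. The weight $w$ will bound the total contribution of the channel over all amplitude levels.

**Lemma A.1.** *Let $P\ge1$ be an integer. Suppose that*
$$\Psi(f+u)+\Psi(f-u)-2\Psi(f)\le2P^{-5} \tag{7}$$
*for all $f,u\in\mathcal P$ with $\|f\|\le\frac12$ and $\|u\|\le\frac12P^{-5/2}$. Then there is a partition $I=I_0\cup I_1$, with $I_1$ empty if $\beta=0$, such that*
$$\sum_{k\in I_0}w(k)\le C\sum_{k\in I_0}\Big(\frac1P+\Psi(\chi_k)\Big),\qquad\sum_{k\in I_1}\tilde m(k)^2\le33P\beta^2 .$$

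*Proof.* If $|m(k)|\ge\beta$, then
$$\Psi(\chi_k)\ge|m(k)|\int_0^1(\sqrt2|\cos2\pi t|-1)_+\,dt\ge c\,w(k).$$
This settles the case $\beta=0$. For $\beta>0$ it gives $w(k)\le\tilde m(k)^2/\beta+C\Psi(\chi_k)$ for all $k\in I$, and it remains to bound the first term.

Cut $I$ into blocks from left to right, closing a block as soon as its sum of $\tilde m^2$ reaches $32\beta^2$. Every block then has sum at most $33\beta^2$. Group the closed blocks into runs of $P$ consecutive ones, and let $I_0$ be the union of the complete runs. The bound for $I_1=I\setminus I_0$ follows.

For a closed block or a run $J$, put
$$\nu_J^2=\sum_{k\in J}|m(k)|^2,\qquad U_J=\nu_J^{-2}\sum_{k\in J}|m(k)|^2e_k .$$
Then $|U_J|\le1$. Factoring out the midpoint frequency shows that $|U_J(t)|\ge\cos(\pi|J|t)$ for $|t|\le1/(2|J|)$. For $z\in\mathbb C$, the coefficients $a_k=z\overline{m(k)}/(\sqrt2\nu_J^2)$ on $J$ define a signal of norm $|z|/(\sqrt2\nu_J)$ whose filter output is $\operatorname{Re}(zU_J)$.

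Let $J'$ be a complete run and $J$ its shortest block. With independent uniform phases $\theta,\theta'$, choose $f$ and $u$ in this way so that
$$f*h=\beta\operatorname{Re}(e^{i\theta}U_J),\qquad u*h=4\beta P^{-2}\operatorname{Re}(e^{i\theta'}U_{J'}).$$
Then $\|f\|\le\frac18$, $\|u\|\le\frac12P^{-5/2}$ and $\Psi(f)=0$.

Fix $t$ with $|t|\le1/(4|J'|)$. Since $|J|\le|J'|/P$, we have $|U_J(t)|\ge1-\frac12P^{-2}$ and $|U_{J'}(t)|\ge1/\sqrt2$. With probability $1/(4\pi P)$, the arguments of $e^{i\theta}U_J(t)$ and $e^{i\theta'}U_{J'}(t)$ lie within $1/P$ and $\pi/4$ of zero, respectively. On this event,
$$(f*h)(t)\ge\beta(1-P^{-2}),\qquad(u*h)(t)\ge2\beta P^{-2}.$$
Therefore (7) yields
$$2P^{-5}\ge\mathbb E\,\Psi(f+u)\ge\frac1{2|J'|}\cdot\frac1{4\pi P}\cdot\frac\beta{P^2}.$$
Hence $\sum_{k\in J'}\tilde m(k)^2/\beta\le33P\beta\le C|J'|/P$. Summing over the complete runs finishes the proof. ∎

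### A.3 Cubes and random products

The first lemma is Szemerédi's cube lemma [9], in a form with distinct vertices.

**Lemma A.2.** *Let $A\subset I$ satisfy $|A|\ge\alpha n$, where $\alpha>0$ and $(\alpha/8)^{2^d}n\ge1$. There are integers $k_0,v_1,\dots,v_d$ such that the $2^d$ numbers $k_0+\sum_{p\in S}v_p$, $S\subset\{1,\dots,d\}$, are distinct elements of $A$.*

*Proof.* The hypothesis gives $|A|\ge8$, which settles $d=0$. The set $A$ has at least $\alpha^2n^2/4$ unordered pairs, so $|A\cap(A-v)|\ge\alpha^2n/4$ for some $v\ge1$. Keep the elements $k$ of this intersection for which $\lfloor k/v\rfloor$ has the more frequent parity. They form a set $A'$ with $|A'|\ge\alpha^2n/8$, and $A'$ and $A'+v$ are disjoint subsets of $A$. Apply induction to $A'$ and take $v_d=v$. ∎

Let $\xi,\xi_1,\xi_2,\dots$ be independent copies of $\sqrt2|\cos\theta|$, with $\theta$ uniform. Then $\mathbb E\xi^2=1$ and $\rho:=\mathbb E\xi=2\sqrt2/\pi<1$. For $\tau\ge0$ put
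$$X_0=1,\qquad X_l=\xi_1\cdots\xi_l,\qquad p_l(\tau)=\max(1,\tau)\,\mathbb E(X_l-\tau)_+ .$$

**Lemma A.3.** *(a) For every $\tau\ge0$, $\sum_{l\ge0}p_l(\tau)\le1/(1-\rho)$.*

*(b) For every $d\ge1$ and all $\tau_1,\dots,\tau_r\ge0$, some $l\in\{0,\dots,d\}$ satisfies $\max_jp_l(\tau_j)\le Ce^{-cd/r^2}$.*

*Proof.* (a) Let $V(y)=\min(y,y^2/\tau)$, with $V(y)=y$ if $\tau=0$. Using $\mathbb E\xi^2=1$ for $y<\tau$ and $\mathbb E\xi=\rho$ for $y\ge\tau$, we get
$$\mathbb E\,V(y\xi)\le V(y)-(1-\rho)(y-\tau)_+ .$$
Substitute $y=X_l$, take expectations and sum over $l$. The sum telescopes, and $V(1)=1/\max(1,\tau)$.

(b) If $d<2r$, the claim follows from (a). Assume $d\ge2r$. The function $\psi(v)=\log\mathbb E\xi^{2+v}$ is smooth and convex on $[-1,1]$, and $\psi(-1)<0=\psi(0)$. Hence $\gamma=\psi'(0)>0$, and $\psi(v)\le\gamma v+C_1v^2$ on $[-1,1]$ for an absolute constant $C_1\ge\gamma$.

Put $l_j=\gamma^{-1}\log\max(1,\tau_j)$. At most $d/2+r\le d$ integers are within distance $d/(4r)$ of some $l_j$. Choose $l\in\{0,\dots,d\}$ that is not among them.

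If $\tau_j\le1$, then $p_l(\tau_j)\le\rho^l\le\rho^{d/(4r)}$. If $\tau_j>1$, the inequality $\tau(y-\tau)_+\le y^{2+v}\tau^{-v}$, valid for $|v|\le1$, gives
$$p_l(\tau_j)\le\exp\big(\gamma v(l-l_j)+C_1dv^2\big).$$
Take $|v|=\gamma/(8C_1r)$ with sign opposite to that of $l-l_j$. The exponent is then at most $-\gamma^2d/(64C_1r^2)$. ∎

### A.4 A signal that all channels miss

**Proposition A.4.** *Let $n$ be sufficiently large, $1\le r,P\le(\log\log n)^2$ and $1\le B\le r$. Let $\Psi_1,\dots,\Psi_r$ have the form (5) and satisfy the hypothesis of Lemma A.1. Suppose that $\sum_j\Psi_j(\chi_k)\le B$ for all $k\in I$. Then for every $I'\subset I$ with $|I'|\ge n/2$ there is $f\in\mathcal P$, with $\|f\|=1$ and coefficients supported in $I'$, such that*
$$\sum_j\Psi_j(f)\le C\Big(B+\frac rP\Big)\,\omega(n,r).$$

*Proof.* Put $d=\lfloor\frac12\log\log n\rfloor$ and $Y=2^{d/2}$. Call channel $j$ *active at $k$* if $2Y|m_j(k)|>\beta_j$.

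*Step 1: many frequencies have small total weight.* Apply Lemma A.1 to each channel. At an active frequency, $\tilde m_j(k)\ge\beta_j/(2Y)$. Thus channel $j$ is active at no more than $132PY^2$ points of its set $I_1$. Remove these points from $I'$ for all $j$. For large $n$, at least $n/4$ points remain.

The sum of $\sum_{j\text{ active at }k}w_j(k)$ over the remaining points is at most $Cn(B+r/P)$. By Markov's inequality, at least $n/8$ of them satisfy
$$\sum_{j\text{ active at }k}w_j(k)\le W:=C(B+r/P). \tag{8}$$

*Step 2: a cube with nearly constant responses.* If $k$ satisfies (8) and $j$ is active at $k$, then $|m_j(k)|\le2Yw_j(k)\le2YW$. Divide the disc of radius $2YW$ into at most $(CrWY^4)^2\le e^{Cd}$ cells of diameter at most $Y^{-3}/r$. Colour $k$ by its set of active channels together with the cells containing their responses $m_j(k)$.

There are at most $e^{Cd^3}$ colours, so one colour class has at least $e^{-Cd^3}n$ elements. Since $d^32^d=o(\log n)$, Lemma A.2 gives a cube $k_0,v_1,\dots,v_d$ in this class.

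*Step 3: Riesz products on the cube.* With independent uniform phases $\theta_p$, define
$$F_l=e_{k_0}\prod_{p=1}^l\frac{1+e^{i\theta_p}e_{v_p}}{\sqrt2},\qquad f_l=\sqrt2\operatorname{Re}F_l,\qquad0\le l\le d .$$
The polynomial $F_l$ has $2^l$ coefficients of modulus $2^{-l/2}$. So $\|f_l\|=1$, and the moduli of the coefficients sum to at most $Y$.

A channel that is inactive on the cube has $|f_l*h_j|\le\beta_j$ and contributes nothing. An active channel satisfies
$$|f_l*h_j|\le\sqrt2\,|m_j(k_0)|\,|F_l|+\sqrt2\,Y^{-2}/r .$$
For such a channel put $\tau_j=\beta_j/(\sqrt2|m_j(k_0)|)$, and note that $\sqrt2|m_j(k_0)|/\max(1,\tau_j)\le2w_j(k_0)$. For each $t$, the variable $|F_l(t)|$ has the law of $X_l$. Consequently
$$\mathbb E\sum_j\Psi_j(f_l)\le2\sum_{j\text{ active}}w_j(k_0)\,p_l(\tau_j)+\sqrt2\cdot2^{-d}.$$

By (8) and Lemma A.3(a), the first term on the right is at most $CW/d$ for some $l\le d$. By Lemma A.3(b), it is at most $CWe^{-cd/r^2}$ for some $l\le d$. Take the better of these two values of $l$, and phases for which $\sum_j\Psi_j(f_l)$ does not exceed its mean. For small enough $c_0$, the result is at most $CW\omega(n,r)$. ∎

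### A.5 Proofs of the theorems

**Lower bound in Theorem 4.1.** By (4) and (6),
$$\kappa/2\le\sum_j\Psi_j(f)\le1\qquad(f\in\mathcal P,\ \|f\|=1). \tag{9}$$
Put $P=\lfloor(8\varepsilon)^{-1/5}\rfloor\ge1$. Second differences of convex functions are nonnegative. So the left side of (7) for $\Psi_j$ is at most the corresponding expression for $\sum_j\Psi_j$. By (4) and (6), this is at most
$$2\,\overline{\operatorname{MS}}(u)+8\varepsilon\le2P^{-5}.$$

If $r>(\log\log n)^2$, the claimed bound holds for $n\ge n_0(g,\varepsilon)$. Otherwise Proposition A.4, with $B=1$ and $I'=I$, gives
$$\frac\kappa2\le\frac{C(1+r/P)}{\log\log n}.$$
For $n\ge n_0(g,\varepsilon)$ it follows that $r\ge c\kappa P\log\log n$. Since $P\ge c\varepsilon^{-1/5}$, the proof is complete. ∎

**Theorem 4.2.** After dropping zero channels, $\Psi_j(f)=\int_0^1(\alpha_j|f*h|-\beta_j)_+\,dt$ with $\alpha_j>0$, and (9) holds. Write $m=\mathcal Fh$ and normalize $h$ so that $\max_I|m|=1$. We have $\sum_j\Psi_j(\chi_k)=\varphi(|m(k)|)$ for a convex function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)\le1$. Thus (9) gives $\kappa/2\le|m(k)|\le1$ on $I$.

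For $1\le2^l\le n^{1/4}$, let $f_l\in\mathcal P$ have norm one, with coefficients proportional to $1/m(k)$ on the first $4^l$ elements of $I$ and zero elsewhere. Then $|f_l*h|\le\sqrt2D_l$, where
$$D_l(t)=2^{-l}\Big|\sum_{k=1}^{4^l}e_k(t)\Big|\le\min\Big\{2^l,\frac{2^{-l}}{2|t|}\Big\},\qquad|t|\le\tfrac12 .$$
Hence $\int_0^1D_l^{3/2}\le C2^{-l/2}$, and Hölder's inequality gives $\sum_l\int_0^1D_l\le C$. For $\tau\ge1$ we have
$$\sum_l\int_0^1(D_l-\tau)_+\le\tau^{-1/2}\sum_{2^l>\tau}\int_0^1D_l^{3/2}\le C/\tau .$$
Therefore
$$\sum_l\Psi_j(f_l)\le C\min\{\alpha_j,\alpha_j^2/\beta_j\}\le C\kappa^{-2}\min_{k\in I}w_j(k). \tag{10}$$

The left side of (10) vanishes unless $\beta_j<\sqrt2\alpha_jn^{1/4}$. For such $j$ apply Lemma A.1 with $P=1$, which is allowed because $\Psi_j\le1$ on the unit ball. If $\beta_j>0$, then for $n\ge n_0(g)$
$$\sum_{k\in I}\tilde m_j(k)^2\ge\kappa^2\sqrt n\,\beta_j^2/8>33\beta_j^2 .$$
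So $I_0$ is nonempty, as it also is when $\beta_j=0$. The lemma gives $\min_Iw_j\le C$.

Summing (9) over the at least $c\log n$ values of $l$ and using (10), we obtain $c\kappa\log n\le C\kappa^{-2}r$. ∎

**Theorem 4.3.** For $\|f\|_*\le1$, normalization gives $N_j(f)+N_j(-f)\le2$ and $\ell_j(\pm f)\le1$. Thus $\Psi_j\le1$ on the unit ball of $\mathcal P$, and the hypotheses of Proposition A.4 hold with $P=1$ and $B=r$.

On $\mathcal P$ we can write $\ell_j(f)=\operatorname{Re}\sum_ka_k\lambda_{jk}$ with $\sum_k|\lambda_{jk}|^2\le1$. The set
$$I'=\Big\{k\in I:\sum_j|\lambda_{jk}|^2\le2r/n\Big\}$$
therefore has at least $n/2$ elements. Let $f$ be the signal given by the proposition for this set. Parseval's identity and the Cauchy–Schwarz inequality give $\int_0^1\sum_j|\ell_j(T_xf)|\,dx\le r\sqrt{2/n}$. Hence
$$\int_0^1\sum_j|\Phi_j(T_xf)-\Phi_j(0)|\,dx\le r\sqrt{2/n}+2\sum_j\Psi_j(f)\le Cr\,\omega(n,r).$$
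The bound on the mel coefficients is (4). ∎

## Appendix B. Proof of Lemma 4.6

After a modulation we may assume $K=\{1,\dots,N\}$. Let
$$\mathcal K=\big\{(\hat x(k))_{k\in K}:\ \|x\|_{L^2(0,1)}\le1,\ \|x\|_{L^1(0,1)}\le1/H\big\},$$
and write $\mathcal N$ for covering numbers. We first show, by Maurey's empirical method, that
$$\log\mathcal N(\mathcal K,\ell^\infty,v/H)\le Cv^{-2}\log^2N,\qquad1/N\le v\le1. \tag{11}$$

For $x\ne0$, draw $t$ with density $|x|/\|x\|_1$ and put $z=H\|x\|_1x(t)/|x(t)|$. Then $|z|\le1$, and the random vector $(ze^{-2\pi ikt})_{k\in K}$ has mean $H\hat x$. By Hoeffding's inequality and a union bound over the coordinates, some average of $M=\lceil Cv^{-2}\log N\rceil$ such vectors is within $v/4$ of $H\hat x$ in $\ell^\infty$. Rounding $z$ and $t$ to grids of mesh $N^{-4}$ changes this average by at most $7N^{-3}\le v/4$. There are at most $N^{CM}$ rounded averages, which proves (11).

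Let $\mathcal T=\{(p_k\overline{q_k})_k:p,q\in\mathcal K\}$. This set contains $0$ and lies in the Euclidean ball of radius $1/H$. As $\mathcal K$ lies in the Euclidean unit ball,
$$\|p\bar q-p'\bar q'\|_2\le\|p-p'\|_\infty+\|q-q'\|_\infty .$$
So $\log\mathcal N(\mathcal T,\ell^2,2v/H)\le Cv^{-2}\log^2N$ in the range of (11). Let $\zeta_k$ be independent random signs. Dudley's chaining bound [6, Chapter 11], stopped at the scale $\delta=2/(NH)$, gives
$$\mathbb E\sup_{y\in\mathcal T}\Big|\sum_k\zeta_ky_k\Big|\le C\delta\sqrt N+C\int_\delta^{1/H}\sqrt{\log\mathcal N(\mathcal T,\ell^2,u)}\,du\le\frac{C\log^2N}H. \tag{12}$$

Now choose all signs $\zeta_{jk}$ independently. For $j\ne j'$, let $S_{jj'}$ be the supremum in (12) formed with the independent signs $\zeta_{jk}\zeta_{j'k}$. By the choice of $H$, we have $\mathbb E\sum_{j\ne j'}S_{jj'}\le1$. Fix signs for which this sum is at most one.

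Given $\|a\|_2\le1$, put $x_j=Z_j^a\mathbf 1_{\{|Z_j^a|>H\}}$ and $E=\sum_j\|x_j\|_2^2$. By Chebyshev's inequality, $x_j$ vanishes outside a set of measure $H^{-2}$. Hence $\|x_j\|_1\le\|x_j\|_2/H$, so that $(\hat x_j(k))_{k\in K}\in\|x_j\|_2\,\mathcal K$. Moreover
$$E=\sum_j\langle Z_j^a,x_j\rangle=\sum_{k\in K}a_k\,\overline{\sum_j\zeta_{jk}\hat x_j(k)} .$$
The inequalities of Cauchy–Schwarz and Bessel now give
$$E^2\le\sum_{k\in K}\Big|\sum_j\zeta_{jk}\hat x_j(k)\Big|^2\le E+\sum_{j\ne j'}S_{jj'}\|x_j\|_2\|x_{j'}\|_2\le2E .$$
Thus $E\le2$. ∎
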